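# ON DISCRETE HELLY-TYPE THEOREMS WITH SEVERAL CENTERS AND THE COMPLEXITY OF THE DISCRETE $p$-CENTER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete $p$-center problem we serve $n$ demand points from $p$ out of $m$ candidate centers so as to minimize the largest cost. We ask when a discrete Helly theorem for piercing by $p$ points, with Helly number $k$, is by itself enough for a linear time algorithm. The costs are arbitrary and are probed one at a time, and $p$ and $k$ are fixed. If the Helly theorem holds for every subset of the candidate centers, we find optimal centers in expected $O(n+m)$ time for all $p$ and $k$. If it holds only for the given set of candidates, there is a sharp threshold. For $n=m$, the bounded-error randomized probe complexity of the optimal radius is $\Theta(n)$ when $p=1$ or $k\le\max\{5,p+2\}$, and $\Theta(n\log n)$ otherwise. Both of these upper bounds need only that some $k$ demand points determine the radius, and the lower bounds hold in metric spaces. The threshold is the smallest number of points in a set system that has a fractional cover of weight $p$ but no cover by $p$ sets.

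**Key words.** Helly-type theorems, DLP-type model, $p$-center problem, randomized algorithms, lower bounds

**AMS subject classifications.** 68Q25, 68Q17, 68W20, 52A35, 90B80

## 1. Introduction.

**1.1. Discrete Helly-type theorems.** A discrete Helly theorem says that a family of sets has a common point in a prescribed set $S$ as soon as its small subfamilies do. Here are two standard examples.

THEOREM 1.1 (Doignon [10]). *A finite family of convex sets in $\mathbb R^\ell$ has a common point in $\mathbb Z^\ell$ if every subfamily of at most $2^\ell$ sets does.*

THEOREM 1.2 (Halman [15]). *Let $S\subset\mathbb R^\ell$ be any finite set. A finite family of closed axis-parallel boxes has a common point in $S$ if every subfamily of at most $2\ell$ boxes does.*

Theorem 1.2 remains true when points are deleted from $S$. Theorem 1.1 does not, since arbitrarily many lattice points can be in convex position. We will see that this difference matters for algorithms only when there are at least two centers and the Helly number is large enough.

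**1.2. Algorithmic aspects.** Halman [16] introduced the discrete LP-type (DLP-type) model in order to turn such theorems into linear time algorithms. His method needs a unique minimum condition or a lexicographic version of the Helly theorem, together with a violation condition. It yields problems of supply dimension 1, that is, problems with a single center. His algorithm for $p$ centers on the line is obtained separately, without a Helly theorem. This suggests the following question.

*Does a discrete Helly theorem for piercing by $p$ points, with no further structure, yield a linear time algorithm for the discrete $p$-center problem?*

An *instance* consists of a set $D$ of $n$ demand points, a set $S$ of $m$ candidate centers, and a cost function $c:D\times S\to\mathbb R$. We put $N=n+m$. For nonempty $D'\subseteq D$ and $S'\subseteq S$ let

$$r(D',S')=\min_{C\subseteq S',\ 1\le|C|\le p}\ \max_{d\in D'}\ \min_{s\in C}\ c(d,s).$$

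The *optimal radius* is $r^*=r(D,S)$. The function $r$ is nondecreasing in $D'$ and nonincreasing in $S'$. We have $r(D',S')\le\lambda$ exactly when the *balls* $\{s\mid c(d,s)\le\lambda\}$, $d\in D'$, can be pierced by at most $p$ points of $S'$.

DEFINITION 1.3. *A $k$-basis for $(D',S')$ is a nonempty set $B\subseteq D'$ with $|B|\le k$ and $r(B,S')=r(D',S')$. The instance is*

1. $k$-determined *if $(D,S)$ has a $k$-basis;*
2. $k$-Helly *if $(D',S)$ has a $k$-basis for every nonempty $D'\subseteq D$;*
3. hereditarily $k$-Helly *if $(D',S')$ has a $k$-basis for all nonempty $D'\subseteq D$ and $S'\subseteq S$.*

Condition 2 says that the balls of each radius have Helly number at most $k$ for piercing by $p$ points of $S$. It is the analogue of Theorem 1.1, and condition 3 is the analogue of Theorem 1.2.

A *probe* reveals one value $c(d,s)$ in unit time. The algorithm knows $p$ and $k$ and is promised one of the three conditions. All implied constants may depend on $p$ and $k$.

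THEOREM 1.4. *Fix $p,k\ge1$. On hereditarily $k$-Helly instances, an optimal set of centers can be found by a randomized algorithm that is always correct and runs in expected $O(N)$ time.*

THEOREM 1.5. *Fix $p,k\ge1$, and consider computing $r^*$ with success probability at least $2/3$. The following holds for $k$-determined instances, and also for $k$-Helly instances.*

1. *If $p=1$ or $k\le\max\{5,p+2\}$, then expected $O(N)$ time suffices, and $\Omega(n)$ probes are necessary.*
2. *Otherwise, an expected $O(N\log N)$ probes suffice, and for $n=m$ an expected $\Omega(n\log n)$ probes are necessary.*

*The lower bounds hold even if $c$ comes from a metric on $D\cup S$ and $r^*\in\{1,3\}$.*

The upper bound in part 2 counts probes only. That algorithm runs in polynomial time, with an exponent that depends on $k+p$. Theorem 1.5 concerns the radius because locating a center can take $\Omega(n^2)$ probes, even for $p=k=1$ (Observation 7.4).

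TABLE 1.1. *Randomized probe complexity of the radius for $n=m$.*

| Promise | $p=1$ or $k\le\max\{5,p+2\}$ | All other $p,k$ |
|---|---|---|
| Hereditarily $k$-Helly | $\Theta(n)$ | $\Theta(n)$ |
| $k$-Helly | $\Theta(n)$ | $\Theta(n\log n)$ |
| $k$-determined | $\Theta(n)$ | $\Theta(n\log n)$ |

**1.3. Applications.** We give two consequences in section 8.

**1. Weighted discrete $p$-center in a tree metric.** For fixed $p$, the problem is solvable in expected linear time from a distance oracle alone. This extends the unweighted result on the line in [16]. The tree algorithms of [13, 5, 21] are given the tree explicitly, whereas ours never learns it.

**2. One center in a lattice set.** Let $S$ consist of the lattice points of a bounded convex set in fixed dimension. For any costs with convex sublevel sets, the optimal radius can be computed with bounded error in expected linear time.

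**Our contribution.** We answer the question of section 1.2 for every fixed $p$ and $k$. A hereditary Helly theorem always gives linear time, with no lexicographic theorem and no violation condition. A Helly theorem for one set $S$ gives linear time exactly when the covering problem on $k$ points has no integrality gap at $p$. Thus, for two centers, Helly number 5 gives linear time and Helly number 6 does not.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 describes a reweighting scheme, which gives the linear time algorithms of sections 4 and 5. Section 6 proves the $O(N\log N)$ bound, and section 7 proves the lower bounds. Section 8 contains the applications.

## 2. Literature review.

**2.1. Related results.** Amenta [2] showed that parameterized Helly systems with unique minima are LP-type problems, and Halman [16] extended this to discrete systems. For $p\ge2$ the radius $r$ is not in general a DLP-type objective function. A new center may be useful only together with another unused center, so locality of supply fails.

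For $p=k=1$, an instance is $k$-determined exactly when its cost matrix has a saddle point. Bienstock et al. [6] find a strict saddle point with linearly many probes. Linear running time was achieved with randomization in [9] and deterministically in [8].

Maiti et al. [19] study matrix games with small supports through a large matrix indexed by small sets of rows and columns. Their saddle point subroutine reads a number of lines of that matrix which is quadratic in the logarithm of its size. In section 6 we use the same kind of matrix and read only logarithmically many lines.

For graphs, Dragan et al. [11] study small certificates for the radius, with one-to-all distance computations as the primitive. Fabiański et al. [12] solve domination problems by alternating between candidate solutions and witnesses. Their bound on the number of rounds uses a Helly property together with a stability condition, which fails already for intervals on a line. We know of no earlier superlinear probe lower bound for instances with bounded certificates, and no earlier result that identifies the threshold in Theorem 1.5.

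**2.2. Tools.** Iterative reweighting is taken from Clarkson [7]. Polynomially large multipliers, which reduce the number of rounds to a constant, appear in [3]. Replacing a mixed strategy by a short random list is due to Althöfer [1] and Lipton and Young [18]. A bounded matrix game can be solved to constant accuracy with $O(N\log N)$ probes [14]; in section 5 small supports let us avoid the logarithm. Section 7 uses a truncated likelihood ratio, a standard device for planted problems.

We use the minimax theorem and Hoeffding's inequality [17]. The latter says that the average of $L$ independent $0/1$ variables exceeds its mean by $\eta$ or more with probability at most $e^{-2\eta^2L}$, and likewise in the other direction.

## 3. A reweighting scheme.

Let $\delta>0$ be a small constant, chosen separately in sections 4 and 5. Put

$$q=\lceil N^\delta\rceil,\qquad W=\lceil N^{\delta/2}\rceil,\qquad a=\lceil3/\delta\rceil,\qquad T=30\,(a(k+p)+1).$$

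We assume that $N$ exceeds a suitable constant, since smaller instances can be solved by exhaustive search. The scheme below uses two subroutines, Solve and Scan.

**Function Reweight$(D,S)$**

1. Let $w(h):=1$ for every $h\in D\cup S$.
2. For $t=1,\dots,T$:
   - (a) Draw $q$ elements of $D$ and $q$ elements of $S$, independently and with probabilities proportional to $w$. Let $R_D$ and $R_S$ be the sets drawn.
   - (b) Call Solve$(R_D,R_S)$. It returns a cost $\lambda_t$ and a short description of a set $V\subseteq D\cup S$ of *violators*.
   - (c) Call Scan, which reports a subset $U\subseteq V$.
   - (d) If $w(U\cap D)>w(D)/(TW)$ or $w(U\cap S)>w(S)/(TW)$, then abort.
   - (e) Multiply the weight of every element of $U$ by $W$.

Apart from the two subroutines, a round takes $O(N)$ time. Both versions of Solve will have the following property.

$(*)$ *The set $V$ is disjoint from $R_D\cup R_S$. It belongs to a family of $2^{O(\log^2N)}$ sets that depends only on the instance.*

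LEMMA 3.1. *Assume $(*)$.*

1. *No element has its weight multiplied more than $a$ times.*
2. *In each round, conditioned on the earlier rounds, with probability at least $1-1/N$ the round does not abort and $|V|\le N/W$.*

*Proof.* By step 2(d), a round multiplies the total weight by at most $1+1/T$. So the total weight never exceeds $3N\le N^{3/2}$. An element that has been multiplied $j$ times has weight at least $N^{j\delta/2}$, and hence $j\le3/\delta$.

Consider a fixed set that holds more than a $1/(TW)$ fraction of the weight of $D$ or of $S$. It avoids the sample with probability at most $e^{-q/(TW)}=e^{-\Omega(N^{\delta/2})}$. By $(*)$ and the union bound, with probability at least $1-1/N$ the set $V$ is not such a set. Then the round does not abort. Since all weights are at least 1, we also get $|V|\le3N/(TW)\le N/W$. ∎

## 4. Hereditary Helly theorems.

In this section the instance is hereditarily $k$-Helly, and $\delta=1/(k+p+1)$.

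Solve computes $\lambda_t=r(R_D,R_S)$, a $k$-basis $B_t$ for $(R_D,R_S)$, and an optimal set of centers $C_t\subseteq R_S$ for the sample. Exhaustive search does this in $O(q^{k+p+1})=O(N)$ time. The *trace* of $s\in S$ is the set $\{d\in B_t\mid c(d,s)<\lambda_t\}$. The violators are

- every $d\in D$ with $c(d,s)>\lambda_t$ for all $s\in C_t$;
- every $s\in S$ whose trace is not the trace of an element of $R_S$.

The second rule replaces locality of supply. No sampled element is a violator. The set $V$ is determined by $\lambda_t$, $B_t$, $C_t$, and the set of sampled traces, so it has at most $N^{k+p+2}2^{2^k}$ possible values. Hence $(*)$ holds. Scan tests each element in constant time and reports $U=V$.

LEMMA 4.1. *Suppose that Reweight completes all $T$ rounds. Let $D^\dagger=\bigcup_tB_t$ and $S^\dagger=\bigcup_tC_t$. Then $r(D^\dagger,S)=r^*=r(D,S^\dagger)$.*

*Proof.* Let $B$ be a $k$-basis for $(D,S^\dagger)$. If $\lambda_t<r(D,S^\dagger)$, then

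$$r(B,C_t)\ge r(B,S^\dagger)=r(D,S^\dagger)>\lambda_t,$$

so $B$ contains a violator of round $t$. By Lemma 3.1 this happens in at most $ak$ rounds.

Let $C$ be an optimal set of centers for $(D^\dagger,S)$. If $\lambda_t>r(D^\dagger,S)$, then $r(B_t,C)<\lambda_t$, so the traces of the elements of $C$ cover $B_t$. If all of these traces occurred in $R_S$, we would have $r(B_t,R_S)<\lambda_t$, contrary to the choice of $B_t$. So $C$ contains a violator of round $t$. This happens in at most $ap$ rounds.

Since $T>a(k+p)$, some round satisfies $r(D,S^\dagger)\le\lambda_t\le r(D^\dagger,S)$. By monotonicity, $r(D^\dagger,S)\le r^*\le r(D,S^\dagger)$. The lemma follows. ∎

*Proof of Theorem* 1.4. Run Reweight until it completes without aborting. Each attempt takes $O(N)$ time and aborts with probability at most $T/N\le1/2$. The set $S^\dagger$ has constant size, so an optimal set of centers for $(D,S^\dagger)$ can be found in $O(n)$ time. By Lemma 4.1 it is optimal for $(D,S)$. ∎

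## 5. A linear time algorithm below the threshold.

In this section the instance is only $k$-determined, and $p=1$ or $k\le\max\{5,p+2\}$. A sample need not have a small basis, so we solve a fractional problem on it instead.

**5.1. Fractional and integral covers.**

LEMMA 5.1. *Let $p=1$ or $k\le\max\{5,p+2\}$. Let $\mathcal F$ be a family of subsets of a set $B$ with $1\le|B|\le k$. Suppose that a random member $F$ of $\mathcal F$, drawn from some distribution, contains each point of $B$ with probability at least $1/p$. Then at most $p$ members of $\mathcal F$ cover $B$.*

*Proof.* For $p=1$ we have $F=B$ with probability 1. Let $p\ge2$, and suppose that there is no such cover. Every point lies in some member, so $|B|\ge p+1$. There are three cases.

*Case* 1: $|B|=p+1$. Since $\mathrm E|F|>1$, some member has at least two points. Together with one member for each remaining point, it gives a cover by at most $p$ members.

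*Case* 2: $|B|=p+2$. By the same completion argument, no member has three or more points, and no two members of size two are disjoint. So the members of size two lie in a star or form a triangle.

For a star, give its center weight 0 and all other points weight 1. For a triangle, give its three points weight $1/2$ and all other points weight 1. In both cases every member has weight at most 1, while $B$ has weight more than $p$. The latter implies that the expected weight of $F$ exceeds 1, a contradiction.

*Case* 3: $|B|\ge p+3$. The hypothesis forces $p=2$ and $|B|=5$. Since $\mathrm E|F|\ge5/2$, some member $F_0$ of positive probability has at least three points. No member contains $G=B\setminus F_0$, and hence $|G|=2$. Every member contains at most one point of $G$, and $F_0$ contains none. Thus $\mathrm E|F\cap G|<1$, whereas the hypothesis gives $\mathrm E|F\cap G|\ge1$. ∎

There are finitely many set systems on at most $k$ points. The minimax theorem therefore gives the following.

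COROLLARY 5.2. *For $p,k$ as in Lemma 5.1 there is a constant $\gamma\in(0,1/p]$ with the following property. Let $1\le|B|\le k$, and let $\mathcal F$ be a nonempty family of subsets of $B$ with no cover of $B$ by at most $p$ members. Then some probability distribution $x^*$ on $B$ satisfies $x^*(F)\le1/p-\gamma$ for all $F\in\mathcal F$.*

**5.2. The subroutines.** Put

$$\eta=\gamma/6,\qquad\theta=1/p-3\eta,\qquad L=\lceil\eta^{-2}\ln(2q)\rceil.$$

Note that $0<\theta<1$.

For a number $\lambda$, consider the game in which one player chooses $d\in R_D$ and the other chooses $s\in R_S$. The second player wins 1 if $c(d,s)\le\lambda$, and 0 otherwise. The value of the game is nondecreasing in $\lambda$. It is 0 below the smallest sampled cost and 1 at the largest.

Solve finds the least sampled cost $\lambda_t$ at which the value is at least $\theta$. By the minimax theorem there are distributions $y$ on $R_S$ and $x$ on $R_D$ such that

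$$\Pr_{s\sim y}[c(d,s)\le\lambda_t]\ge\theta\quad(d\in R_D),\qquad\Pr_{d\sim x}[c(d,s)<\lambda_t]<\theta\quad(s\in R_S).$$

Solve draws a list $Y$ of $L$ elements from $y$ and a list $X$ of $L$ elements from $x$. Counting with multiplicity, we define the *deficit* of $d\in D$ and of $s\in S$ by

$$\Delta(d)=\theta-\frac{|\{s\in Y\mid c(d,s)\le\lambda_t\}|}{L},\qquad\Delta(s)=\frac{|\{d\in X\mid c(d,s)<\lambda_t\}|}{L}-\theta.$$

The violators are the elements with deficit greater than $\eta$.

By Hoeffding's inequality, the sample contains a violator with probability at most $2qe^{-2\eta^2L}\le1/2$. Solve redraws the lists until it contains none. The set $V$ is determined by $(X,Y,\lambda_t)$, which has at most $N^{2L+2}$ values, so $(*)$ holds. By linear programming, the expected time of Solve is polynomial in $q$. We choose $\delta$ so that this time is $O(N)$.

Computing every deficit would take $\Theta(N\log N)$ probes, so Scan uses a sequential test. Let $b=\lceil\eta^{-2}\rceil$ and $J=\lceil\log_4L\rceil$.

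**Function Test$(h)$**

1. For $j=1,\dots,J$:
   - (a) Estimate $\Delta(h)$ from $jb$ independent random entries of the relevant list.
   - (b) If the estimate is at most $2\eta$, then stop without reporting $h$.
2. Compute $\Delta(h)$ exactly, and report $h$ if $\Delta(h)>\eta$.

LEMMA 5.3. *Test reports only violators. It reports an element with deficit at least $3\eta$ with probability at least $2/3$. Its expected time is $O(1)$ for a nonviolator, and its time is always $O(\log N)$.*

*Proof.* The first claim follows from step 2. In stage $j$, an error of at least $\eta$ in a given direction has probability at most $e^{-2j}\le4^{-j}$. So an element with deficit at least $3\eta$ is dropped with probability at most $\sum_j4^{-j}\le1/3$.

A nonviolator survives stage $j$ with probability at most $4^{-j}$. It therefore uses at most $\sum_{j\ge1}jb\,4^{-(j-1)}+L4^{-J}=O(1)$ probes in expectation. The worst case is $O(bJ^2+L)=O(\log N)$. ∎

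Scan applies Test to every element of $D\cup S$. By Lemmas 3.1 and 5.3, its expected time is $O(N+(N/W)\log N)=O(N)$.

**5.3. Correctness.** Fix a $k$-basis $B^*$ for $(D,S)$ and an optimal set of centers $C^*$.

LEMMA 5.4. *If $\lambda_t\ne r^*$, then some element of $B^*\cup C^*$ has deficit at least $3\eta$.*

*Proof.* Suppose that $\lambda_t>r^*$. Every $d\in X$ has cost less than $\lambda_t$ at some center of $C^*$. One center does this for at least a $1/p=\theta+3\eta$ fraction of $X$, and so has deficit at least $3\eta$.

Suppose that $\lambda_t<r^*$. Since $r(B^*,S)=r^*$, no $p$ of the sets $F_s=\{d\in B^*\mid c(d,s)<r^*\}$, $s\in S$, cover $B^*$. Take $x^*$ from Corollary 5.2 and average the inequality $x^*(F_s)\le1/p-\gamma$ over $s\in Y$. It follows that some $d\in B^*$ lies in $F_s$ for at most a $1/p-\gamma=\theta-3\eta$ fraction of $Y$. Since $c(d,s)\le\lambda_t$ implies $d\in F_s$, we get $\Delta(d)\ge3\eta$. ∎

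The algorithm runs Reweight once and returns a median of $\lambda_1,\dots,\lambda_T$. If the run aborts, it returns an arbitrary value.

Let $Z$ be the number of executed rounds with $\lambda_t\ne r^*$. In each such round, conditioned on everything before Scan, an element of $B^*\cup C^*$ is reported with probability at least $2/3$. By Lemma 3.1, such reports occur in at most $a(k+p)+1$ rounds, counting a possible aborted round. Hence

$$\mathrm EZ\le\tfrac32\,(a(k+p)+1)=T/20.$$

By Markov's inequality, $Z\ge T/2$ has probability at most $1/10$. The run aborts with probability at most $T/N$. If neither event occurs, the median is $r^*$. This establishes the upper bound in part 1 of Theorem 1.5.

THEOREM 5.5. *Fix $p,k$ with $p=1$ or $k\le\max\{5,p+2\}$. The optimal radius of a $k$-determined instance can be computed with probability at least $2/3$ in expected $O(N)$ time.*

## 6. A general upper bound.

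Now let $p$ and $k$ be arbitrary, and let the instance be $k$-determined. In this section $B$ ranges over the nonempty subsets of $D$ of size at most $k$, and $C$ ranges over the nonempty subsets of $S$ of size at most $p$.

To *read* a pair $(B',C')$ is to probe all costs that involve an element of $B'$ or $C'$. This takes at most $km+pn$ probes. It reveals $r(B',C)$ for every $C$ and $r(B,C')$ for every $B$. After reading $(B_1,C_1),\dots,(B_t,C_t)$ we know

$$u(B)=\min_{i\le t}r(B,C_i),\qquad l(C)=\max_{i\le t}r(B_i,C).$$

Initially $u=\infty$ and $l=-\infty$. A pair $(B,C)$ is *alive* if $l(C)<u(B)$. A pair that has died stays dead.

**Function Halve$(D,S)$**

1. While some pair is alive, read a uniformly random alive pair.
2. Return $\max_Bu(B)$.

LEMMA 6.1. *Each iteration at least halves the number of alive pairs in expectation.*

*Proof.* Let $(B,C)$ and $(B',C')$ be alive. If $r(B,C')\le r(B',C)$, then after reading $(B',C')$ we have

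$$u(B)\le r(B,C')\le r(B',C)\le l(C),$$

so $(B,C)$ dies. Otherwise, by symmetry, reading $(B,C)$ kills $(B',C')$. In particular, every pair kills itself. Thus, among any two alive pairs one kills the other, and a random alive pair kills at least half of them on average. ∎

There are at most $N^{k+p}$ pairs. So some pair is alive after $t$ iterations with probability at most $N^{k+p}2^{-t}$, and the expected number of iterations is $O((k+p)\log N)$. At termination, with $B^*$ and $C^*$ as in section 5.3,

$$r^*=r(B^*,S)\le u(B^*)\le\max_Bu(B)\le\min_Cl(C)\le l(C^*)\le r(D,C^*)=r^*.$$

This establishes the upper bound in part 2 of Theorem 1.5.

THEOREM 6.2. *For all $p$ and $k$, Function Halve always returns the optimal radius of a $k$-determined instance. It uses an expected $O((k+p)(km+pn)\log N)$ probes.*

## 7. Lower bounds.

All costs in this section are 1 or 3. Setting the distance to 2 between distinct points of $D$, and between distinct points of $S$, extends such costs to a metric. We view an instance as a $0/1$ table with rows $D$ and columns $S$. Bit 1 stands for cost 1, and bit 0 stands for cost 3. A *line* is a row or a column.

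In sections 7.1–7.3 we assume that $p\ge2$ and $k=\max\{6,p+3\}$. A $k$-Helly instance is $k'$-Helly for all $k'\ge k$, so this value of $k$ suffices.

**7.1. The smallest integrality gaps.** We first show that the range in Lemma 5.1 cannot be enlarged. Write $[k]=\{1,\dots,k\}$.

LEMMA 7.1. *There are a family $\mathcal F$ of subsets of $[k]$ and a distribution $\nu$ on $\mathcal F$ such that*

1. *a member drawn from $\nu$ contains each point with probability exactly $1/p$;*
2. *no $p$ members cover $[k]$;*
3. *for every $i\in[k]$ there are members $F_{i,1},\dots,F_{i,p}$ that cover $[k]\setminus\{i\}$.*

*Proof.* For $p=2$, let the points be the six edges of $K_4$. Let the members be the four stars, with equal probabilities. Each edge lies in two stars. Two distinct stars miss exactly the edge that joins the other two vertices.

For $p\ge3$, let the points be the vertices of two disjoint triangles and $p-3$ isolated points. The members are the six edges, each with probability $1/(2p)$, and the isolated points as singletons, each with probability $1/p$. A cover needs $2+2+(p-3)=p+1$ members. Omitting any one point saves one member. ∎

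**7.2. The hard instances.** Let $n=m$ be a multiple of $kp$, and put $M=n/(kp)$. Other values of $n$ are handled by duplicating lines.

Split the rows into $k$ equal groups, indexed by $i\in[k]$. Split the columns into $kp$ equal groups, indexed by $(i,j)\in[k]\times[p]$. There are $G=k+kp$ groups, each with at least $M$ lines.

Choose one *special* line uniformly from each group. Call the special rows $d_i$ and the special columns $s_{i,j}$, and call all other lines *ordinary*. The *block* is the set of entries that lie in both a special row and a special column. Fill the table as follows, making all choices independently.

1. Each entry in an ordinary row and an ordinary column is 1 with probability $1/p$.
2. For each ordinary column, draw $F$ from $\nu$. The column has a 1 in row $d_i$ exactly when $i\in F$.
3. For each ordinary row and each $i$, exactly one of the columns $s_{i,1},\dots,s_{i,p}$, chosen uniformly, has a 1 in that row.
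4. In a *yes-instance*, the block consists of ones. In a *no-instance*, column $s_{i,j}$ has a 1 in row $d_{i'}$ exactly when $i'\in F_{i,j}$.

LEMMA 7.2. *All of these instances are $k$-Helly. A yes-instance has radius 1, and a no-instance has radius 3.*

*Proof.* For each $i$, the columns $s_{i,1},\dots,s_{i,p}$ cover all ordinary rows. In a yes-instance they cover all rows.

In a no-instance they cover every row except $d_i$. However, no $p$ columns cover all special rows, because every column meets the special rows in a member of $\mathcal F$. Hence $r(D',S)=3$ exactly when $D'$ contains all special rows, and then the special rows form a $k$-basis.

In either kind of instance, if $r(D',S)=1$, then any single row of $D'$ is a $k$-basis. ∎

**7.3. The block is hard to find.** Outside the block, each special line by itself looks exactly like an ordinary line. We show that the correlations between special lines cannot be exploited until many lines have received $\Omega(\log n)$ probes. Put

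$$L=\Big\lfloor\frac{\log_pn}{2G}\Big\rfloor,\qquad Q=\Big\lfloor\frac{LM}{40}\Big\rfloor=\Omega(n\log n).$$

Note that $p^{LG}\le\sqrt n$.

LEMMA 7.3. *For large $n$, a deterministic algorithm that makes at most $Q$ probes avoids the block with probability at least $9/10$.*

*Proof.* We may assume that the algorithm is defined on all $0/1$ tables and never repeats a probe. Its *transcript* $\tau$ is the sequence of probed positions and answers.

Let $\mu(1)=1/p$ and $\mu(0)=1-1/p$. Write $\mathrm P_0$ and $\mathrm E_0$ for probability and expectation when all entries are independent with law $\mu$.

A line is *light* in $\tau$ if it receives at most $L$ probes, and *heavy* otherwise. Each probe lies in two lines, so at most $2Q/L$ lines are heavy.

For a line $h$ and a string $z\in\{0,1\}^n$, define

$$\varphi_h(z)=\prod_j\frac{\mathbf 1[z_j=\text{the bit found at position }j\text{ of }h]}{\mu(z_j)}.$$

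The product is over the first $L$ positions probed in $h$, or over all probed positions if there are fewer. We use three facts.

- (i) $0\le\varphi_h(z)\le p^L$.
- (ii) For fixed $\tau$ and $z\sim\mu^n$, the mean of $\varphi_h(z)$ is 1.
- (iii) For fixed $z$, we have $\mathrm E_0\varphi_h(z)=1$. If $h\ne h'$ are in the same group, then also $\mathrm E_0[\varphi_h(z)\varphi_{h'}(z)]=1$.

Facts (i) and (ii) are immediate. For (iii), follow the products as the probes are made. Each new factor has conditional mean 1, and a probe adds a factor to at most one of two parallel lines.

For a group $g$ define

$$A_g(z)=\frac1{|g|}\sum_{h\in g}\varphi_h(z),\qquad\Phi_g(z)=\frac1{|g|}\sum_{h\in g,\ h\text{ light}}\varphi_h(z).$$

By (i) and (iii), $A_g(z)$ has mean 1 and variance at most $p^L/M$ under $\mathrm P_0$. By (ii), the mean of $A_g(z)-\Phi_g(z)$ over $z\sim\mu^n$ is the fraction of heavy lines in $g$. Writing $x_+=\max\{x,0\}$, we have $(1-\Phi_g)_+\le|1-A_g|+(A_g-\Phi_g)$. Therefore

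$$\sum_g\mathrm E_0\,\mathrm E_{z\sim\mu^n}\,(1-\Phi_g(z))_+\le G\sqrt{\frac{p^L}{M}}+\frac{2Q}{LM}\le\frac1{20}+o(1).\tag{7.1}$$

We now return to the hard instances and generate them in a different order. First draw a string $z_g\in\{0,1\}^n$ for every group. For the row groups, apply rule 2 at all $n$ positions. For the column groups, apply rule 3 at all $n$ positions. The strings are dependent, but each one has law $\mu^n$. Next choose the tuple $I=(h_g)_g$ of special lines. Copy $z_g$ into $h_g$ outside the block, and fill the remaining entries by rules 1 and 4.

Call $I$ *good* for $\tau$ if all of its lines are light and $\tau$ probes no entry of its block. In that case every probed entry lies in at most one special line, and so

$$\Pr[\tau\mid I,(z_g)_g]=\mathrm P_0(\tau)\prod_g\varphi_{h_g}(z_g).$$

Thus the probability of avoiding the block is at least

$$\mathrm E_0\,\mathrm E_{(z_g)}\,\mathrm E_I\Big[\mathbf 1[I\text{ is good}]\prod_g\varphi_{h_g}(z_g)\Big],\tag{7.2}$$

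where $\tau$, $(z_g)_g$, and $I$ are now independent.

If we required only that the lines of $I$ be light, the innermost expectation would equal $\prod_g\Phi_g(z_g)$. A fixed entry lies in the block of a random $I$ with probability at most $1/M^2$. By (i), requiring also that the block be unprobed therefore loses at most $p^{LG}Q/M^2=o(1)$.

Finally, $\prod_gx_g\ge1-\sum_g(1-x_g)_+$ for nonnegative numbers $x_g$. The right side involves the strings one at a time, so their dependence plays no role. By (7.1), the quantity (7.2) is at least $19/20-o(1)$. ∎

*Proof of the lower bound in part* 2 *of Theorem* 1.5. Couple a yes-instance and a no-instance so that they differ only in the block. The two runs of a deterministic algorithm agree until the block is probed. By Lemmas 7.2 and 7.3, a deterministic algorithm with at most $Q$ probes is correct on the equal mixture with probability at most $0.9/2+0.1=0.55$.

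Suppose that a randomized algorithm succeeds with probability $2/3$ and uses at most $Q/20$ probes in expectation. If we stop it after $Q$ probes, it still succeeds with probability at least $2/3-1/20>0.55$. Fixing its random choices gives a contradiction. The instances are $k$-Helly and hence also $k$-determined, so the bound holds under both promises. ∎

**7.4. Two simple bounds.** Distinguishing the all-ones table from the table with one random row of zeros takes $\Omega(n)$ probes. Both tables are hereditarily 1-Helly for every $p$. This gives the linear lower bounds in Table 1.1 and completes the proof of Theorem 1.5.

*Observation* 7.4. For $p=1$ and $n=m$, finding an optimal center of a 1-Helly instance with probability $2/3$ takes $\Omega(n^2)$ probes.

To see this, start with a table that has a single 0 in each column, in an independent random row. Then change the 0 of a random column $s^*$ to 1. The resulting instance is 1-Helly, and $s^*$ is its only optimal center.

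Run an algorithm with $Q$ probes on the unchanged table. At most $2Q/n$ columns receive $n/2$ or more probes. A probe in a column that has so far received fewer finds its 0 with probability at most $2/n$. So at most $4Q/n$ zeros are found in expectation.

This run is independent of $s^*$, and it agrees with the real run unless it probes the changed entry. The success probability is therefore at most $4Q/n^2+1/n$.

## 8. Solving center problems in trees and lattice sets.

Let $D$ and $S$ be finite sets of points in a tree with positive edge lengths. Let $c(d,s)=w_d\,\mathrm{dist}(d,s)$, where $w_d>0$.

Tamir [20] proved that the incidence matrix between any finite family of balls of a tree and any finite set of its points is balanced. By the theorem of Berge and Las Vergnas [4], a balanced matrix with no zero row has the following property. The minimum number of columns that cover all rows equals the maximum number of rows no two of which have a 1 in a common column.

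Given $D'$ and $S'$ with $r(D',S')>0$, apply this to the balls whose radius $\lambda$ is just below $r(D',S')$. Either some ball misses $S'$, or there are $p+1$ balls no two of which share a point of $S'$. In both cases we obtain a $(p+1)$-basis. If $r(D',S')=0$, any single point of $D'$ is one. So the instance is hereditarily $(p+1)$-Helly, and Theorem 1.4 applies.

COROLLARY 8.1. *For fixed $p$, the weighted discrete $p$-center problem in a tree metric, given only by a constant time distance oracle, is solvable in expected $O(n+m)$ time.*

Next, let $p=1$ and $S=\mathbb Z^\ell\cap K$, where $K$ is bounded and convex. Suppose that each $c(d,\cdot)$ is the restriction of a function on $\mathbb R^\ell$ with convex sublevel sets. Theorem 1.1, applied to the intersections of these sublevel sets with $K$, shows that the instance is $2^\ell$-Helly. It need not be hereditarily so, but Theorem 5.5 applies.

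COROLLARY 8.2. *For fixed $\ell$, the optimal radius of such an instance can be computed with probability at least $2/3$ in expected $O(n+m)$ time, using only constant time evaluations of the costs.*
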